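\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\C}{\mathcal{C}}

\title{What the Gini coefficient says about extinction:\\ exact bounds for branching epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the range of the extinction probability of a Galton--Watson epidemic when only the mean $R_0>1$ and the Gini coefficient $G$ of the number of secondary cases are known. The answer changes abruptly at $R_0(1-G)=1$. Below this threshold, extinction has probability at least $\sqrt{1-R_0(1-G)}$, which is best possible when $R_0\geq 1+G$, and it can be arbitrarily close to certain. At or above the threshold, a major outbreak has probability at least $2(\sqrt2-1)(1-G)$. We find the exact endpoints of the range for every pair $(R_0,G)$ that can occur, and we solve the same problem for mixed Poisson models given the Gini coefficient of the individual reproduction number. Finally, we show that the bounds for counts persist under dependence between cases, provided that the constraints hold conditionally on the past.
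\end{abstract}

\section{Introduction}

A measure of variability is useful to the extent that conclusions can be drawn from it. The variance, for instance, limits the probability of large deviations through Chebyshev's inequality, whatever the underlying distribution. When another measure is proposed for some application, one should therefore ask what it guarantees there.

The Gini coefficient $G$ has served for more than a century to compare income distributions, and many formulas for it are available. Economists often combine it with the mean into a single number, the mean multiplied by $1-G$, which is Sen's index of welfare \cite{Sen}. This product will also be the central quantity below.

The application that concerns us is superspreading. Lloyd-Smith et al.\ \cite{Lloyd} modelled the number of secondary cases by a negative binomial distribution with mean $R_0$ and dispersion parameter $k$. They found that for small $k$ most introductions of a disease die out, even if $R_0$ is well above one. Milewska, van der Hofstad and Zwart \cite{MHZ} proposed to replace $k$ by the Gini coefficient, which needs no parametric model. Their evidence was that, for the negative binomial distribution, $G$ appears to decrease in $k$ and has the right limits. The monotonicity follows from a later theorem of McVinish and Lester \cite{ML}. This leaves the main question behind the proposal unanswered: once the negative binomial assumption is dropped, what do $R_0$ and $G$ imply about the epidemic?

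Distribution-free bounds on extinction have mostly been based on moments (see \cite{Agresti}, \cite{Quine} and \cite{SK}). Given the mean and the variance, the extinction probability can be bounded from above, but the only lower bound is zero \cite{SK}. A large variance therefore does not imply the conclusion of \cite{Lloyd}. Comparison theorems such as those in \cite{Kuulasmaa} and \cite{Miller} show that unequal infectiousness favours extinction, but they do not quantify the effect by an index of inequality. Related extremal problems have been studied for the mean absolute deviation in \cite{BH}, and the extreme Lorenz curves with a given Gini coefficient are described in \cite{BCM}. We know of no earlier bound on the extinction probability in terms of $G$.

We compute the infimum and the supremum of the extinction probability $q$ over all offspring distributions with given $R_0>1$ and $G$. No higher moment is assumed. In simplified form, the result is the dichotomy
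\begin{align*}
R_0(1-G)<1 &\quad\Longrightarrow\quad q\geq\sqrt{1-R_0(1-G)},\\
R_0(1-G)\geq1 &\quad\Longrightarrow\quad 1-q\geq 2(\sqrt2-1)(1-G).
\end{align*}
In the first case the supremum of $q$ is one, and in the second its infimum is zero. Thus a sufficiently large Gini coefficient does force frequent extinction, for every offspring distribution, although it cannot replace $k$ in a two-sided prediction. Little is lost in the first bound by giving up the parametric model. For $R_0=2.5$ and $k\to0$, the negative binomial outbreak probability is about $93\%$ of the largest one that its Gini coefficient allows.

The rest of the paper is arranged in four sections. Section \ref{sec_rep} relates the Gini coefficient to concave expectations and to extinction, starting from the excess representation of \cite{MHZ}. Section \ref{sec_distr} describes the distributions that turn out to be extremal and compares them with the negative binomial distribution. Section \ref{sec_app} contains the main results: the exact ranges in Theorems \ref{thm_main} and \ref{thm_latent}, and the extension to dependent cases in Theorem \ref{thm_dep}. It ends with an illustration on COVID-19 data. Section \ref{sec_concl} concludes, and the longer proofs are collected in the Appendix.

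\section{From representations of the Gini coefficient to inequalities} \label{sec_rep}

It is convenient to work with Sen's index alongside the Gini coefficient itself.

\begin{definition}[Gini coefficient and Sen index]
Let $X\geq0$ with $0<\E[X]<\infty$, and let $X_1,X_2$ be independent copies of $X$. We write
\[
G(X)=\frac{\E[|X_1-X_2|]}{2\E[X]},\qquad \rho(X)=\E[X]\,(1-G(X)).
\]
\end{definition}

Since $2\min(a,b)=a+b-|a-b|$, we have the well-known formula (see \cite{Dorfman})
\begin{equation} \label{rho_min}
\rho(X)=\E[\min(X_1,X_2)]=\int_0^\infty \PP(X>x)^2\dd x.
\end{equation}

\subsection{Bounds in terms of the excess random variable}

The excess variable $X^*$ has density $\PP(X>x)/\E[X]$. It is shown in \cite{MHZ} that $G(X)=\PP(X^*\geq X)$ when $X^*$ and $X$ are independent. Equivalently,
\begin{equation} \label{excess}
\rho(X)=\E[H(X)],\qquad\text{where}\quad H(x)=\int_0^x\PP(X>y)\dd y.
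\end{equation}
By (\ref{rho_min}) and the Cauchy--Schwarz inequality,
\begin{equation} \label{H_bound}
H(x)\leq\min\big\{x,\ \sqrt{\rho(X)\,x},\ \E[X]\big\}.
\end{equation}
These two facts solve a whole class of extremal problems. For sharpness we need to know that rare large values can raise the mean while $\rho$ stays fixed.

\begin{lemma} \label{lem_escape}
Let $X\geq0$ have mean $m\leq R_0$ and $\rho(X)=\rho>0$. Then $X$ is a limit in distribution of non-negative variables $X_\varepsilon$ with $\E[X_\varepsilon]=R_0$ and $\rho(X_\varepsilon)=\rho$.
\end{lemma}

\begin{proof}
Write $X=Q(U)$ with $Q$ non-decreasing and $U$ uniform on $(0,1)$. For small $\varepsilon>0$ set
\[
X_\varepsilon=\Big(1-\frac{B\varepsilon}{\rho}\Big)Q(U)+\frac{B}{\varepsilon}\mathbf{1}_{\{U>1-\varepsilon\}},\qquad B=\frac{R_0-m}{1-m\varepsilon/\rho}.
\]
Then $\E[X_\varepsilon]=R_0$, and $X_\varepsilon\to X$ almost surely as $\varepsilon\to0$. As $X_\varepsilon$ is a non-decreasing function of $U$, the minimum of two copies is the same function of $\min(U_1,U_2)$. Hence $\rho(X_\varepsilon)=(\rho-B\varepsilon)+B\varepsilon=\rho$.
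\end{proof}

\begin{theorem}[Concave expectations given the mean and the Gini coefficient] \label{thm_concave}
Let $0<\rho\leq R_0$, and let $\varphi$ be bounded, continuous, concave and non-decreasing on $[0,\infty)$, with $\varphi(0)=0$. Then
\[
\inf\big\{\E[\varphi(X)]\colon X\geq0,\ \E[X]=R_0,\ \rho(X)=\rho\big\}=\sqrt{\rho}\min_{\rho\leq x\leq R_0^2/\rho}\frac{\varphi(x)}{\sqrt x}.
\]
\end{theorem}

\begin{proof}
Let $\kappa$ be the minimum on the right. Using concavity for $x<\rho$ and monotonicity for $x>R_0^2/\rho$, we obtain for all $x\geq0$ that
\[
\varphi(x)\geq\frac{\kappa}{\sqrt\rho}\min\{x,\sqrt{\rho x},R_0\}\geq\frac{\kappa}{\sqrt\rho}H(x).
\]
Now (\ref{excess}) gives $\E[\varphi(X)]\geq\kappa\sqrt\rho$. Conversely, let $x$ attain the minimum. The variable that equals $x$ with probability $\sqrt{\rho/x}$ and $0$ otherwise has Sen index $\rho$ and mean $\sqrt{\rho x}\leq R_0$, and gives the value $\kappa\sqrt\rho$. It remains to apply Lemma \ref{lem_escape}.
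\end{proof}

\begin{remark} \label{rem_unimodal}
For $\theta>0$, the derivative of $x\mapsto(1-e^{-\theta x})/\sqrt x$ has the sign of $1+2\theta x-e^{\theta x}$. This function is therefore first strictly increasing and then strictly decreasing, and its minimum over an interval is attained at an endpoint.
\end{remark}

\subsection{Representation in terms of the extinction probability}

Now let $X$ take values in $\mathbb{N}_0$, with $1<\E[X]<\infty$. Its \emph{tail sequence} is $t=(t_j)_{j\geq0}$, where $t_j=\PP(X>j)$. Thus
\[
\E[X]=\sum_j t_j,\qquad \rho(X)=\|t\|^2:=\sum_jt_j^2,\qquad 1-\E[x^X]=(1-x)\sum_jx^jt_j .
\]
The extinction probability $q=q(X)$ of the Galton--Watson process with one ancestor and offspring variable $X$ is the unique root of $\E[q^X]=q$ in $[0,1)$ (see \cite{AN}). It is therefore determined by
\begin{equation} \label{q_eq}
\sum_{j}q^jt_j=1,
\end{equation}
and the left-hand side is strictly increasing in $q$.

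\begin{theorem}[Gini coefficient in terms of the extinction probability] \label{thm_identity}
For $X$ as above,
\[
\E[X]\,(1-G(X))=1-q^2+\sum_{j=0}^\infty\big(\PP(X>j)-(1-q^2)q^j\big)^2 .
\]
In particular, $q^2\geq1-\rho(X)$.
\end{theorem}

\begin{proof}
By (\ref{q_eq}), the sum of squares equals $\rho(X)-2(1-q^2)+(1-q^2)$.
\end{proof}

The resulting bound is empty when $\rho(X)\geq1$. In exactly that case the excess representation gives a bound in the other direction.

\begin{theorem}[Outbreak probability above the threshold] \label{thm_simple}
For $X$ as above, if $\rho(X)\geq1$, then
\[
1-q\geq2(\sqrt2-1)(1-G(X)).
\]
Equality holds when $\PP(X=2)=1-\PP(X=0)=1/\sqrt2$.
\end{theorem}

\begin{proof}
We may assume that $q>0$. Put $\rho=\rho(X)$ and $\varphi(a)=(1-q^a)/(1-q)$, so that $\E[\varphi(X)]=1$. By (\ref{excess}), $H(X)-\rho\varphi(X)$ has mean zero. It vanishes when $X=0$, so $H(a)\geq\rho\varphi(a)$ for some integer $a\geq1$. Since $H(1)=t_0<1$, we have $a\geq2$. By (\ref{H_bound}), $\varphi(a)\leq\sqrt a$ and $\rho\varphi(a)\leq\E[X]$. The latter inequality reads
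\[
1-q\geq(1-G(X))(1-q^a).
\]
It remains to deduce $q^a\leq3-2\sqrt2$ from $1+q+\dots+q^{a-1}\leq\sqrt a$. For $a=2$ we get $q\leq\sqrt2-1$, and for $a=3$ we get $q<1/2$; both suffice. For $a\geq4$, the inequality of arithmetic and geometric means gives $q^{a-1}\leq1/a$, so $q^a\leq a^{-a/(a-1)}<1/6<3-2\sqrt2$. In the stated example, $\rho=1$, $1-G=1/\sqrt2$ and $q=\sqrt2-1$.
\end{proof}

\section{Extinction and the Gini coefficient for various distributions} \label{sec_distr}

Throughout this section we fix $R_0>1$. For $x\in(0,1)$, let
\[
\C(x)=\Big\{t\colon t_0\geq t_1\geq\dots\geq0,\quad \sum_jt_j\leq R_0,\quad\sum_jx^jt_j=1\Big\}.
\]
The last condition forces $t_0\leq1$. Hence the elements of $\C(x)$ with sum $R_0$ are exactly the tail sequences of the distributions with mean $R_0$ and extinction probability $x$.

\subsection{Truncated geometric distributions}

By Theorem \ref{thm_identity}, equality in $q^2\geq1-\rho(X)$ requires $t_j=(1-q^2)q^j$. This is a geometric distribution with a modified mass at zero, and its mean is $1+q$. For smaller means it has to be truncated. Define
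\begin{equation} \label{Lambda}
\Lambda(x)=\max_{0\leq c\leq1/R_0}\frac{(1-cR_0)^2}{\sum_{j\geq0}(x^j-c)_+^2},\qquad x\in[0,1).
\end{equation}

\begin{proposition} \label{prop_Lambda}
For $x\in(0,1)$, the minimum of $\|t\|^2$ over $\C(x)$ is $\Lambda(x)$, and $\Lambda(x)=1-x^2$ if $x\leq R_0-1$. The function $\Lambda$ is continuous and strictly decreasing, with $\Lambda(0)=1$ and $\Lambda(1-)=0$.
\end{proposition}

\begin{proof}
For $c\geq0$ and any non-negative summable $t$, the Cauchy--Schwarz inequality gives
\begin{equation} \label{CS}
\sum_jx^jt_j\leq c\sum_jt_j+\|t\|\Big(\sum_j(x^j-c)_+^2\Big)^{1/2}.
\end{equation}
Hence $\|t\|^2\geq\Lambda(x)$ on $\C(x)$. For $c\in[0,x]$, let $t_j$ be proportional to $(x^j-c)_+$ and normalised by $\sum_jx^jt_j=1$. Then (\ref{CS}) is an equality. The sum $\sum_jt_j$ is continuous in $c$, and equals $1+x$ at $c=0$ and $1$ at $c=x$. If $1+x\leq R_0$, take $c=0$, for which $\|t\|^2=1-x^2$. Otherwise take $c\in(0,x)$ such that the sum is $R_0$. In both cases $t\in\C(x)$ and
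\[
1-cR_0=\|t\|\Big(\sum_j(x^j-c)_+^2\Big)^{1/2}>0 .
\]
Thus $\|t\|^2=\Lambda(x)$, and the maximum in (\ref{Lambda}) is attained at some $c<\min(x,1/R_0)$.

With this $c$ fixed, lowering $x$ strictly increases the ratio in (\ref{Lambda}), so $\Lambda$ is strictly decreasing. It is continuous because the ratio is jointly continuous in $(x,c)$. Finally, $\Lambda(0)=1$ since $R_0>1$, and $\Lambda(x)\leq1/\sum_j(x^j-1/R_0)_+^2\to0$ as $x\to1$.
\end{proof}

For $0<\rho<1$ we can therefore define $q_-=q_-(R_0,\rho)\in(0,1)$ by
\begin{equation} \label{qminus}
\Lambda(q_-)=\rho .
\end{equation}

\subsection{Three-point distributions} \label{sec_flat}

For $m>1$ and $p\in(0,1]$, consider the tail sequence
\[
t^{p,m}=(\underbrace{p,\dots,p}_{a},r,0,0,\dots),\qquad a=\lfloor m/p\rfloor,\quad r=m-ap\in[0,p).
\]
It belongs to a distribution on $\{0,a,a+1\}$ with mean $m$.

\begin{lemma} \label{lem_flat}
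For $m>1$ and $x\in(0,1)$, both $\|t^{p,m}\|^2$ and $\sum_jx^jt^{p,m}_j$ are continuous and strictly increasing in $p\in(0,1]$.
\end{lemma}

\begin{proof}
Continuity follows from $t^{p,m}_j=\min\{p,(m-jp)_+\}$. On an interval where $a$ is constant, the derivatives are $2a(p-r)>0$ and $\sum_{j<a}(x^j-x^a)>0$.
\end{proof}

A sum of squares of numbers in $[0,1]$ with a given total is largest when all but one of them equal $0$ or $1$. Also, $\|t^{p,m}\|^2\leq pm\to0$ as $p\to0$. By Lemma \ref{lem_flat}, an $\mathbb{N}_0$-valued variable with mean $R_0$ and Sen index $\rho$ thus exists if and only if
\begin{equation} \label{admissible}
0<\rho\leq\lfloor R_0\rfloor+(R_0-\lfloor R_0\rfloor)^2 ,
\end{equation}
and then exactly one $p$ satisfies $\|t^{p,R_0}\|^2=\rho$. Let $Y$ have this tail sequence. From $R_0=ap+r$ and $\rho=ap^2+r^2$ we find $a\rho\leq R_0^2$ and $(a+1)\rho-R_0^2=a(p-r)^2>0$. Hence $Y$ takes values in $\{0,n,n+1\}$, where
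\[
n=\Big\lfloor\frac{R_0^2}{\rho}\Big\rfloor,\qquad\PP(Y=n)=\sqrt{\frac{(n+1)\rho-R_0^2}{n}},\qquad\PP(Y=n+1)=\frac{R_0-n\PP(Y=n)}{n+1}.
\]
If $1\leq\rho<n$, we also need the variable $Y'$ with
\[
\PP(Y'=n)=1-\PP(Y'=0)=\sqrt{\rho/n}.
\]
It has Sen index $\rho$ and mean $\sqrt{\rho n}\in(1,R_0]$. For $\rho\geq1$ satisfying (\ref{admissible}), define
\begin{equation} \label{qplus}
q_+=q_+(R_0,\rho)=\begin{cases}\max\{q(Y),q(Y')\}&\text{if }\rho<n,\\ q(Y)&\text{if }\rho\geq n.\end{cases}
\end{equation}

\subsection{Negative binomial distribution}

The bound of Theorem \ref{thm_identity} has the right order for the model of \cite{Lloyd} under strong overdispersion.

\begin{proposition} \label{prop_NB}
Let $X$ be negative binomial with fixed mean $R_0>1$ and dispersion parameter $k$. Let $y_0>0$ solve $y_0=\log(1+R_0y_0)$. Then, as $k\to0$,
\[
1-q(X)\sim y_0k\qquad\text{and}\qquad\frac{1-q(X)}{1-\sqrt{1-\rho(X)}}\longrightarrow\frac{y_0}{R_0\log2}.
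\]
\end{proposition}

\begin{proof}
Writing $1-q=ky$, the extinction equation becomes $y=(1-(1+R_0y)^{-k})/k$. The right-hand side is concave in $y$ and tends to $\log(1+R_0y)$, so the positive root tends to $y_0$.

The variable $X$ is Poisson with random rate $\nu=R_0\Gamma_k/k$, where $\Gamma_k$ is Gamma with shape $k$ and scale one. The classical formula $G(\Gamma_k)=\Gamma(k+\frac12)/(\sqrt\pi\,\Gamma(k+1))$ gives $\rho(\nu)\sim2kR_0\log2$. Let $M$ be the minimum of the rates of two independent copies $X_1,X_2$. Given the rates, the mean of $\min(X_1,X_2)$ is at most $M$. It is at least $M-\sqrt{M/2}$, as one sees by lowering both rates to $M$ and bounding the mean absolute difference by the standard deviation. For $k\leq1$ we have $\PP(\Gamma_k>y)\leq\Gamma(k)^{-1}\int_y^\infty(1+u^{-1})e^{-u}\dd u$, and so
\[
\E[\sqrt M]=\sqrt{R_0/k}\int_0^\infty\frac{\PP(\Gamma_k>y)^2}{2\sqrt y}\dd y=O(k^{3/2}).
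\]
Hence $\rho(X)\sim2kR_0\log2$, and the claim follows.
\end{proof}

For $R_0=2$, $2.5$ and $3$, the limit is approximately $0.91$, $0.93$ and $0.92$.

\begin{remark}
Two common alternatives to $G$ admit no such bound. A variable $X\geq1$ with mean $R_0$ can have arbitrarily large variance, and has $q=0$. For the Hoover index $1-\E[\min(X,R_0)]/R_0$, write the negative binomial value as $1-p$. Then $p$ is of the order of $\PP(X>0)\sim k\log(1/k)$. For small $k$, the distribution with tail sequence $t^{p,R_0}$ has the same mean and Hoover index, and by (\ref{q_eq}) its outbreak probability is of order $p$, which is much larger than $k$.
\end{remark}

\section{Applications to the extinction of epidemics} \label{sec_app}

We describe the early phase of an epidemic by a Galton--Watson process in which each case has $X$ secondary cases, and call survival of the process a major outbreak. Section \ref{sec_range} treats arbitrary distributions of $X$, and Section \ref{sec_mixed} treats mixed Poisson ones. Section \ref{sec_dep} removes the assumption of independent and identically distributed cases, and Section \ref{sec_data} turns to data. The results of this section are proved in the Appendix.

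\subsection{The range of the extinction probability} \label{sec_range}

\begin{theorem}[Extinction probability given $R_0$ and $G$] \label{thm_main}
Let $R_0>1$, and let $\rho=R_0(1-G)$ satisfy (\ref{admissible}). Let $X$ range over the $\mathbb{N}_0$-valued random variables with mean $R_0$ and Gini coefficient $G$.
\begin{enumerate}
\item[(i)] If $\rho<1$, then $q(X)\geq q_-$, with $q_-$ as in (\ref{qminus}), and $q(X)$ takes every value in $(q_-,1)$. Moreover, $q_-\geq\sqrt{1-\rho}$, with equality whenever $R_0\geq1+G$.
\item[(ii)] If $\rho\geq1$, then $q(X)\leq q_+$, with $q_+$ as in (\ref{qplus}), and $q(X)$ takes every value in $(0,q_+)$. Moreover, $1-q_+\geq2(\sqrt2-1)(1-G)$.
\end{enumerate}
\end{theorem}

The guaranteed outbreak probability jumps at $\rho=1$. For example, if $R_0=2$ and $G=1/2$, then $Y$ and $Y'$ are uniform on $\{0,4\}$, and a major outbreak has probability at least $0.456$. If $R_0=2$ and $G$ exceeds $1/2$ by any amount, this probability can be arbitrarily small.

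\subsection{Individual reproduction numbers} \label{sec_mixed}

In the framework of \cite{Lloyd}, each case has an individual reproduction number $\nu\geq0$, and $X=N(\nu)$, where $N$ is an independent Poisson process of rate one. The outbreak probability $s(\nu)$ is the largest root of
\begin{equation} \label{s_eq}
s=\psi_\nu(s),\qquad\text{where}\quad\psi_\nu(\theta)=\E[1-e^{-\theta\nu}].
\end{equation}
When $\nu$ equals a constant $m$, we denote it by $\zeta(m)$. Thus $\zeta(m)=0$ for $m\leq1$.

The parameter $k$ describes the distribution of $\nu$, so its most direct non-parametric counterpart is $G(\nu)$. To state the range of $s(\nu)$, let $J(y)=\max_{0\leq\tau\leq1}(y\tau-\tau^2/2)$ and, for $\theta>0$,
\begin{equation} \label{Psi}
\Psi(\theta)=\inf_{\lambda>0,\,c\geq0}\bigg\{\theta\Big(\frac{\lambda\rho}{2}+cR_0\Big)+\lambda\int_0^1J\Big(\frac{u-c}{\lambda}\Big)\frac{\mathrm{d}u}{u}\bigg\}.
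\end{equation}

\begin{theorem}[Outbreak probability given $R_0$ and $G(\nu)$] \label{thm_latent}
Let $R_0>1$, $0<G<1$ and $\rho=R_0(1-G)$. As $\nu$ ranges over the non-negative random variables with mean $R_0$ and Gini coefficient $G$, the values $s(\nu)$ form an interval with endpoints
\[
s_-=\min\big\{\zeta\big((1-G)R_0\big),\ (1-G)\,\zeta(R_0)\big\},\qquad s_+=\sup\{\theta>0\colon\Psi(\theta)>\theta\}.
\]
One always has $s_+\leq\rho/2$, with equality if $\rho\leq1$ and $R_0\geq2$. If $\rho\geq1$ and $R_0G\geq1$, then $s_+$ is the root in $[\frac12,1)$ of $1-s=\frac12e^{1/2-\rho s}$.
\end{theorem}

The lower endpoint has a simple reading: at worst, inequality multiplies either the reproduction number or the outbreak probability of the homogeneous model by $1-G$.

\begin{remark}
Equation (\ref{s_eq}) is also the final size equation of the deterministic SIR model in which relative susceptibility is distributed as $\nu/R_0$ (see \cite{Katriel}). Theorem \ref{thm_latent} therefore gives the range of the attack rate in that model, given $R_0$ and the Gini coefficient of susceptibility.
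\end{remark}

One may also assume a mixed Poisson model but measure the Gini coefficient of the counts, as is done in \cite{MHZ}. For this intermediate problem we have a partial answer. The extra assumption does not improve the square root bound under strong overdispersion, but it lowers the threshold for a guaranteed outbreak probability to $\rho_c=\rho(N(1))\approx0.476$.

\begin{proposition} \label{prop_mixed}
Let $X$ range over the mixed Poisson variables with mean $R_0>1$ and $G(X)=G$, and assume that there is at least one. Put $\rho=R_0(1-G)$.
\begin{enumerate}
\item[(i)] If $R_0\geq1+G$ and $\rho\leq(\sqrt5-1)/2$, then $\inf q(X)=\sqrt{1-\rho}$.
\item[(ii)] We have $\sup q(X)<1$ if and only if $\rho>\rho_c$.
\end{enumerate}
\end{proposition}

\subsection{Epidemics with dependent cases} \label{sec_dep}

Start from $A_0=i\geq1$ index cases and examine the cases one at a time. The $\ell$th case infects $X_\ell$ others, after which $A_\ell=A_{\ell-1}-1+X_\ell$ cases remain to be examined. The total number of cases is $T=\inf\{\ell\colon A_\ell=0\}$. We only assume that $(X_\ell)$ is $\mathbb{N}_0$-valued and adapted to a filtration $(\mathcal F_\ell)$. Let
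\[
m_\ell=\E[X_\ell\mid\mathcal F_{\ell-1}],\qquad\rho_\ell=\sum_{j\geq0}\PP(X_\ell>j\mid\mathcal F_{\ell-1})^2
\]
be the mean and the Sen index of the conditional distribution of $X_\ell$.

\begin{theorem}[Extinction under dependence] \label{thm_dep}
Let $R_0$, $G$ and $\rho$ be as in Theorem \ref{thm_main}. The assumptions below are required almost surely on $\{T\geq\ell\}$, for every $\ell\geq1$.
\begin{enumerate}
\item[(i)] Suppose that $m_\ell\leq R_0$ and $\rho_\ell\leq\rho<1$. For every $x\in(0,q_-)$ there is $z\in(0,1)$, depending only on $x$, $R_0$ and $\rho$, such that
\[
\PP(T\leq L)\geq x^i-z^L\qquad\text{for all }L\in\mathbb{N}.
\]
In particular, $\PP(T<\infty)\geq q_-^i$. If $R_0\geq1+G$, the assumption on $m_\ell$ is not needed.
\item[(ii)] Suppose that $m_\ell\leq R_0$ and $\rho_\ell\geq\rho\geq1$. Then $\PP(T<\infty)\leq q_+^i$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm_main}, both bounds on $\PP(T<\infty)$ are best possible. Note that the mean and the Sen index are monotone in the usual stochastic order. Part (i) therefore applies, uniformly in the population size and the contact network, whenever the number of people infected by each case is conditionally dominated by a variable with parameters $R_0$ and $G$.

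\subsection{Extinction bounds from COVID-19 data} \label{sec_data}

Table \ref{tab} uses the estimates of $R_0$ and $k$ and the empirical Gini coefficients reported in \cite[Table 1]{MHZ} for two Indonesian regions. We insert the point estimates and ignore sampling error. The fitted negative binomial distributions do not reproduce the empirical Gini coefficients exactly, so the last row serves only as a comparison.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Location} & \textbf{Jakarta--Depok} & \textbf{Batam}\\ \hline
$R_0$ & 6.79 & 2.47\\ \hline
$k$ & 0.06 & 0.2\\ \hline
Empirical $G$ & 0.9213 & 0.8319\\ \hline
$\rho=R_0(1-G)$ & 0.53 & 0.42\\ \hline
Lower bound $q_-=\sqrt{1-\rho}$ & 0.68 & 0.76\\ \hline
$q$ in the negative binomial model & 0.84 & 0.76\\ \hline
\end{tabular}
\caption{Extinction probability of a single introduction.} \label{tab}
\end{table}

Both regions lie below the threshold. In every Galton--Watson model with these values of $R_0$ and $G$, more than two thirds of the introductions die out, even though $R_0$ is close to seven in the first region.

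\section{Conclusion} \label{sec_concl}

The finding that superspreading makes extinction likely does not depend on the negative binomial distribution, provided that superspreading is measured by the Gini coefficient. The relevant combination is $R_0(1-G)$. When it is below one, extinction has a guaranteed probability, and otherwise a major outbreak does. Theorem \ref{thm_main} gives the best guarantee in each case and shows that there is none on the opposite side. This supports the proposal of \cite{MHZ} and also marks its limits.

Two questions remain. For mixed Poisson models with a given Gini coefficient of the counts, Proposition \ref{prop_mixed} locates the threshold but does not give the whole range. Moreover, Theorem \ref{thm_dep} constrains conditional distributions, whereas contact tracing usually yields one pooled distribution. It would be useful to know what a pooled Gini coefficient implies when the infectiousness of a case is correlated with that of its infector.

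\appendix
\section{Proofs of the exact bounds}

\subsection{Proof of Theorem \ref{thm_main}}

The main task is to maximise the convex function $\|t\|^2$ over $\C(x)$. We do this in two auxiliary propositions. For fixed $x\in(0,1)$, let $\varphi(y)=(1-x^y)/(1-x)$, and for integers $a\geq1$ put
\[
v_a=\frac1{\varphi(a)},\qquad\mu_a=av_a,\qquad e_a=(\underbrace{v_a,\dots,v_a}_{a},0,0,\dots).
\]
The sequence $v_a$ is strictly decreasing, and $\mu_a$ increases strictly from $\mu_1=1$ to infinity. In $\ell^2$ we have $\langle e_a,e_b\rangle=\mu_av_b$ for $a\leq b$. Taking $w_a=\varphi(a)(t_{a-1}-t_a)$, we see that $\C(x)$ consists of the mixtures
\[
t=\sum_{a\geq1}w_ae_a\qquad\text{with}\quad w_a\geq0,\quad\sum_aw_a=1,\quad\sum_jt_j=\sum_aw_a\mu_a\leq R_0 .
\]

\begin{proposition}[Shape of the maximisers] \label{prop_max}
The function $\|t\|^2$ attains its maximum on $\C(x)$. Every maximiser equals $e_a$ for some $a\geq1$, or $t^{p,R_0}$ for some $p\in(0,1]$.
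\end{proposition}

\begin{proof}
The set $\C(x)$ is closed in $\ell^2$ and its elements satisfy $t_j\leq R_0/(j+1)$, so it is compact. Let $t$ be a maximiser. We first make the usual reduction for moment problems (see \cite{KS}). By strict convexity, $t$ is not the midpoint of two distinct elements of $\C(x)$. Three positive weights could be perturbed in two opposite directions while preserving $\sum_a w_a$ and $\sum_a w_a\mu_a$. Two positive weights could be perturbed in two opposite directions if $\sum_jt_j<R_0$. Hence either $t=e_a$ for some $a$, or
\[
t=we_a+(1-w)e_b,\qquad\mu_a<R_0<\mu_b,\qquad w=\frac{\mu_b-R_0}{\mu_b-\mu_a}.
\]
In the second case it suffices to show that $a=b-1$, since then $t=t^{p,R_0}$ with $p=t_0$.

\emph{Step 1: $\mu_{b-1}<R_0$.} Expanding the norm and using $(1-w)\mu_b=R_0-w\mu_a$ gives
\[
\|t\|^2-\|e_a\|^2=(1-w)\big[R_0v_b-\mu_av_a-w\mu_a(v_a-v_b)\big].
\]
The bracket is non-negative because $e_a\in\C(x)$. Suppose that $\mu_{b-1}\geq R_0$. Then $b-1>a$, and we may replace $b$ by $b-1$, adjusting $w$ so that the sum remains $R_0$. The new $w$ is smaller and still non-negative. Also, $v_b$ increases, while $v_a-v_b$ decreases and stays positive. Both $1-w$ and the bracket therefore increase strictly, which contradicts maximality.

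\emph{Step 2: $a=b-1$.} By Step 1, every $a\in\{1,\dots,b-1\}$ gives an element of $\C(x)$, namely
\[
e_b-\eta u_a,\qquad\text{where}\quad\eta=\mu_b-R_0>0,\quad u_a=\frac{e_b-e_a}{\mu_b-\mu_a}.
\]
Since $\langle e_b,u_a\rangle=v_b$, its squared norm is $\|e_b\|^2-2\eta v_b+\eta^2\|u_a\|^2$. We show that $\|u_a\|$ has a strict maximum at $a=b-1$. Put
\[
D_a=\frac{\varphi(a)}{a}-\frac{\varphi(b)-\varphi(a)}{b-a}=\int_0^1\varphi'(ay)\big(1-x^{b(1-y)}\big)\dd y .
\]
The integral form follows from $\varphi'(y+y')=x^{y'}\varphi'(y)$, and it shows that $D_a$ is positive and strictly decreasing in $a$. The sequence $u_a$ is supported on $\{0,\dots,b-1\}$ and has sum one. It is constant on its first $a$ entries and on its next $b-a$ entries, and the two values differ by
\[
\frac{v_a}{\mu_b-\mu_a}=\frac{\varphi(b)}{b\varphi(a)-a\varphi(b)}=\frac{\varphi(b)}{a(b-a)D_a}.
\]
Splitting $u_a$ into its average and the deviations from it, we get
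\[
\|u_a\|^2=\frac1b+\frac{a(b-a)}{b}\Big(\frac{\varphi(b)}{a(b-a)D_a}\Big)^2=\frac1b\Big(1+\frac{\varphi(b)^2}{a(b-a)D_a^2}\Big).
\]
For $a<b-1$ we have $a(b-a)\geq b-1$ and $D_a>D_{b-1}$. Hence $\|u_a\|<\|u_{b-1}\|$.
\end{proof}

\begin{proposition}[Upper bound on extinction] \label{prop_upper}
Let $\rho\geq1$ satisfy (\ref{admissible}). If $X$ is $\mathbb{N}_0$-valued and not identically one, with $\E[X]\leq R_0$ and $\rho(X)\geq\rho$, then $\E[X]>1$ and $q(X)\leq q_+$.
\end{proposition}

\begin{proof}
Let $t$ be the tail sequence of $X$. We have $\sum_jt_j\geq\|t\|^2\geq1$, with equality throughout only for $t=(1,0,0,\dots)$. So $\E[X]>1$. We may assume that $x=q(X)>0$, and then $t\in\C(x)$. There is a maximiser $t^*\neq e_1$ of the norm on $\C(x)$, because if $e_1$ is a maximiser, then so is $t$. It satisfies $\|t^*\|^2\geq\rho$, and we consider the two cases of Proposition \ref{prop_max}.

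If $t^*=t^{p,R_0}$, then by Lemma \ref{lem_flat} the parameter of $Y$ is at most $p$, and $\sum_jx^j\PP(Y>j)\leq1$. By (\ref{q_eq}), $x\leq q(Y)$.

If $t^*=e_a$ with $a\geq2$, then $\rho\leq\mu_a^2/a\leq R_0^2/a$, so $a\leq n$. Moreover,
\[
\frac{\varphi(a)}{\sqrt a}\leq\frac1{\sqrt\rho}\leq1=\varphi(1).
\]
By Remark \ref{rem_unimodal}, $\varphi(y)/\sqrt y$ is therefore decreasing for $y\geq a$. It follows that $\sqrt{\rho/n}\,\varphi(n)\leq1$. As $\varphi(n)>1$, this implies $\rho<n$, and the inequality can be written as $\sum_jx^j\PP(Y'>j)\leq1$. Hence $x\leq q(Y')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We first give a criterion for $x\in(0,1)$ to occur as an extinction probability. The elements of $\C(x)$ with sum exactly $R_0$ form a convex set, which is dense in $\C(x)$ for the $\ell^2$-norm. Indeed, if $t\in\C(x)$ has sum $m<R_0$, consider $(1-w)t+we_b$ with $w=(R_0-m)/(\mu_b-m)$. This sequence has sum $R_0$, and as $b\to\infty$ we have $w=O(1/b)$ and $\|e_b\|=O(\sqrt b)$. By Proposition \ref{prop_Lambda} and the intermediate value theorem, $x$ thus occurs with mean $R_0$ and Sen index $\rho$ whenever
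\begin{equation} \label{criterion}
\Lambda(x)<\rho<\max_{t\in\C(x)}\|t\|^2 .
\end{equation}

(i) Since $\rho<1$, we have $t_0<1$ and $q(X)>0$. Proposition \ref{prop_Lambda} gives $\Lambda(q(X))\leq\rho$, that is, $q(X)\geq q_-$. Every $x\in(q_-,1)$ satisfies (\ref{criterion}), because $e_1\in\C(x)$ has norm one. Taking $c=0$ in (\ref{Lambda}) shows that $q_-\geq\sqrt{1-\rho}$. By Proposition \ref{prop_Lambda}, equality holds if $\sqrt{1-\rho}\leq R_0-1$, which is equivalent to $R_0\geq1+G$.

(ii) The bound $q(X)\leq q_+$ is Proposition \ref{prop_upper}. Let $x\in(0,q_+)$. The variable $Y$ or $Y'$ that attains $q_+$ has a tail sequence $t^{p,m}$ with $1<m\leq R_0$, $\|t^{p,m}\|^2=\rho$ and $\sum_jx^jt^{p,m}_j<1$. On the other hand, $\sum_jx^jt_j^{1,m}>1$. By Lemma \ref{lem_flat}, there is $p'\in(p,1)$ with $t^{p',m}\in\C(x)$ and $\|t^{p',m}\|^2>\rho$. Since also $\Lambda(x)<1\leq\rho$, the criterion (\ref{criterion}) holds. The bound on $1-q_+$ is trivial if $q_+=0$, and otherwise follows from Theorem \ref{thm_simple} by letting $x\uparrow q_+$.
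\end{proof}

\subsection{Proofs of Theorem \ref{thm_latent} and Proposition \ref{prop_mixed}}

By concavity, $\psi_\nu(\theta)>\theta$ for $0<\theta<s(\nu)$, and $\psi_\nu(\theta)<\theta$ for $\theta>s(\nu)$. Consequently, $s(\nu)$ is continuous under convergence in distribution. We next find the envelopes of $\psi_\nu$.

\begin{proposition}[Range of the Laplace transform] \label{prop_Laplace}
Let $\nu$ range over the class in Theorem \ref{thm_latent}. For every $\theta>0$,
\[
\inf_\nu\psi_\nu(\theta)=\min\big\{1-e^{-\theta\rho},\ (1-G)\big(1-e^{-\theta R_0/(1-G)}\big)\big\},\qquad\sup_\nu\psi_\nu(\theta)=\Psi(\theta).
\]
\end{proposition}

\begin{proof}
The first formula follows from Theorem \ref{thm_concave} and Remark \ref{rem_unimodal}. For the second, note that $\psi_\nu(\theta)=\theta\int_0^\infty e^{-\theta x}\PP(\nu>x)\dd x$. We therefore maximise $\theta\int e^{-\theta x}S(x)\dd x$ over integrable functions $S\colon[0,\infty)\to[0,1]$, subject to $\int S\leq R_0$ and $\int S^2\leq\rho$. For $\lambda>0$ and $c\geq0$,
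\begin{equation} \label{pointwise}
(e^{-\theta x}-c)S(x)-\frac\lambda2S(x)^2\leq\lambda J\Big(\frac{e^{-\theta x}-c}{\lambda}\Big).
\end{equation}
Integrating and substituting $u=e^{-\theta x}$ shows that the maximum is at most $\Psi(\theta)$.

The feasible set is convex, closed and bounded in $L^2$, so a maximiser $S$ exists. The zero function satisfies both integral constraints strictly. By the Lagrange multiplier theorem for convex programs \cite[Section 8.3]{Luenberger}, there are $\lambda,c\geq0$ such that $S$ maximises the integral of the left-hand side of (\ref{pointwise}) over all integrable $[0,1]$-valued functions, and such that $c(R_0-\int S)=\lambda(\rho-\int S^2)=0$.

Suppose that $\lambda=0$. Then $S$ is almost everywhere the indicator of $\{e^{-\theta x}>c\}$, and integrability forces $c>0$. This gives $\int S^2=\int S=R_0>\rho$, which is impossible. So $\lambda>0$, $\int S^2=\rho$, and almost everywhere
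\[
S(x)=\min\big\{1,(e^{-\theta x}-c)_+/\lambda\big\}.
\]
For this function (\ref{pointwise}) is an equality, and hence the maximum equals $\Psi(\theta)$. Finally, $S$ is the tail function of a random variable with mean at most $R_0$ and Sen index $\rho$, so Lemma \ref{lem_escape} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_latent}]
The mean and the Sen index are linear in the quantile function. Linear interpolation of quantile functions thus stays in the class, and by continuity the values $s(\nu)$ form an interval.

The two concave functions in the first formula of Proposition \ref{prop_Laplace} have largest fixed points $\zeta(\rho)$ and $(1-G)\zeta(R_0)$. Hence $\psi_\nu(s_-)\geq s_-$ for all $\nu$, while for each $\theta>s_-$ some $\nu$ has $\psi_\nu(\theta)<\theta$. This proves that $\inf s(\nu)=s_-$. Similarly, some $\nu$ has $s(\nu)>\theta$ if and only if $\Psi(\theta)>\theta$, so $\sup s(\nu)=s_+$.

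For $s=s(\nu)>0$, the Cauchy--Schwarz inequality gives
\[
1=\int_0^\infty e^{-sx}\PP(\nu>x)\dd x\leq\sqrt{\rho/(2s)},
\]
so $s_+\leq\rho/2$. If $\rho\leq1$, the variable with tail $\rho e^{-\rho x/2}$ has mean $2$, Sen index $\rho$ and outbreak probability $\rho/2$. For $R_0\geq2$, Lemma \ref{lem_escape} then yields $s_+=\rho/2$.

Now let $\rho\geq1$. For $\theta\geq1/2$, the choice $c=0$ and $\lambda=e^{1/2-\theta\rho}\leq1$ in (\ref{Psi}) gives
\[
\Psi(\theta)\leq\frac{\theta\lambda\rho}{2}+1-\frac{3\lambda}{4}+\frac\lambda2\log\lambda=1-\frac12e^{1/2-\theta\rho}.
\]
The right-hand side is concave, has a unique fixed point $\theta_0$ in $[\frac12,1)$, and is below $\theta$ for $\theta>\theta_0$. So $s_+\leq\theta_0$. An exponential variable of rate $\theta_0$, shifted by $\rho-1/(2\theta_0)\geq0$, has Sen index $\rho$ and outbreak probability $\theta_0$. Its mean is $\rho+1/(2\theta_0)\leq\rho+1$, which is at most $R_0$ if $R_0G\geq1$. Lemma \ref{lem_escape} gives $s_+=\theta_0$.
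\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_mixed}]
On $\mathbb{N}_0$-valued variables with mean at most $R_0$, the Sen index is continuous under convergence in distribution, because $t_j\leq R_0/(j+1)$.

We need an analogue of Lemma \ref{lem_escape}. Let $0<\E[\nu_0]<R_0$ and $\rho(N(\nu_0))=\rho$. For $\sigma$ near $1$, let $\nu_{\sigma,\varepsilon}$ equal $\sigma\nu_0$ with probability $1-\varepsilon$, and otherwise equal the constant that makes its mean $R_0$. Then $\rho(N(\nu_{\sigma,\varepsilon}))$ is continuous in $\sigma$. As $\varepsilon\to0$, it tends to $\rho(N(\sigma\nu_0))$, which is strictly increasing in $\sigma$. So there are $\sigma_\varepsilon\to1$ for which it equals $\rho$, and the corresponding outbreak probabilities tend to $s(\nu_0)$.

(i) Put $x=\sqrt{1-\rho}$. The assumptions say that $1+x\leq R_0$ and $\rho\leq x$. Let $\nu_0$ be exponential with mean $x/(1-x)$ with probability $\rho/x$, and zero otherwise. Then $N(\nu_0)$ has tail sequence $(\rho x^j)_{j\geq0}$. Its mean is $1+x$, its Sen index is $\rho$, and its extinction probability is $x$. Using the approximation above if $1+x<R_0$, we get $\inf q(X)\leq x$. The reverse inequality is Theorem \ref{thm_identity}.

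(ii) If $\rho\leq\rho_c$, apply the approximation to the constant $\nu_0\in(0,1]$ with $\rho(N(\nu_0))=\rho$. This gives $\sup q(X)=1$. Conversely, suppose that $s(\nu_\ell)\to0$ along a sequence of mixing variables in the class. By tightness, a subsequence converges in distribution to some $\nu$, with $\rho(N(\nu))=\rho$ and $s(\nu)=0$. Hence $\E[\nu]\leq1$. For independent Poisson processes $N$ and $N'$, the function $\E[\min(N(a),N'(b))]$ has derivative $\PP(N(a)<N'(b))$ in $a$. It is thus non-decreasing and concave in each variable. Two applications of Jensen's inequality give $\rho\leq\rho_c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_dep}}

\begin{proof}
(i) Fix $x\in(0,q_-)$ and let $c$ attain the maximum in (\ref{Lambda}). Since $\Lambda(x)>\rho$,
\[
\gamma:=cR_0+\Big(\rho\sum_j(x^j-c)_+^2\Big)^{1/2}<1 .
\]
Applying (\ref{CS}) to the conditional tail sequence of $X_\ell$, we obtain on $\{T\geq\ell\}$ that
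\[
\E[x^{X_\ell}\mid\mathcal F_{\ell-1}]\geq1-(1-x)\gamma>x .
\]
With $z=x/(1-(1-x)\gamma)<1$, the process $M_\ell=z^{\ell\wedge T}x^{A_{\ell\wedge T}}$ is therefore a submartingale. Hence
\[
x^i\leq\E[M_L]\leq\PP(T\leq L)+z^L .
\]
Letting $L\to\infty$ and then $x\uparrow q_-$ gives $\PP(T<\infty)\geq q_-^i$. If $R_0\geq1+G$, then $x<q_-\leq R_0-1$. We may then take $c=0$, and $m_\ell$ plays no role.

(ii) By Proposition \ref{prop_upper}, on $\{T\geq\ell\}$ the conditional distribution of $X_\ell$ is either concentrated at $1$ or has extinction probability at most $q_+$. In both cases $\E[q_+^{X_\ell}\mid\mathcal F_{\ell-1}]\leq q_+$, with the convention $0^0=1$. So $q_+^{A_{\ell\wedge T}}$ is a non-negative supermartingale. It equals one on $\{T\leq\ell\}$, whence $\PP(T\leq\ell)\leq q_+^i$ for all $\ell$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Agresti} A. Agresti. Bounds on the extinction time distribution of a branching process. \emph{Adv. Appl. Probab.}, 6:322--335, 1974.

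\bibitem{AN} K. B. Athreya and P. E. Ney. \emph{Branching Processes}. Springer, 1972.

\bibitem{BCM} A. Ba\'illo, J. C\'arcamo and C. Mora-Corral. Extreme points of Lorenz and ROC curves with applications to inequality analysis. \emph{J. Math. Anal. Appl.}, 514, 2022.

\bibitem{BH} A. Ben-Tal and E. Hochman. More bounds on the expectation of a convex function of a random variable. \emph{J. Appl. Probab.}, 9:803--812, 1972.

\bibitem{Dorfman} R. Dorfman. A formula for the Gini coefficient. \emph{Rev. Econ. Stat.}, 61:146--149, 1979.

\bibitem{KS} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{Katriel} G. Katriel. The size of epidemics in populations with heterogeneous susceptibility. \emph{J. Math. Biol.}, 65:237--262, 2012.

\bibitem{Kuulasmaa} K. Kuulasmaa. The spatial general epidemic and locally dependent random graphs. \emph{J. Appl. Probab.}, 19:745--758, 1982.

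\bibitem{Lloyd} J. O. Lloyd-Smith, S. J. Schreiber, P. E. Kopp and W. M. Getz. Superspreading and the effect of individual variation on disease emergence. \emph{Nature}, 438:355--359, 2005.

\bibitem{Luenberger} D. G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{ML} R. McVinish and R. J. G. Lester. A graphical exploration of the relationship between parasite aggregation indices. arXiv:2409.03186, 2024.

\bibitem{MHZ} M. Milewska, R. van der Hofstad and B. Zwart. Two more ways of spelling Gini coefficient with applications. arXiv:2201.12298, 2022.

\bibitem{Miller} J. C. Miller. Bounding the size and probability of epidemics on networks. \emph{J. Appl. Probab.}, 45:498--512, 2008.

\bibitem{Quine} M. P. Quine. Bounds for the extinction probability of a simple branching process. \emph{J. Appl. Probab.}, 13:9--16, 1976.

\bibitem{SK} S. Sawaya and S. Klaere. Extinction in a branching process: why some of the fittest strategies cannot guarantee survival. \emph{J. Stat. Distrib. Appl.}, 1:10, 2014.

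\bibitem{Sen} A. Sen. Real national income. \emph{Rev. Econ. Stud.}, 43:19--39, 1976.

\end{thebibliography}

\end{document}
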